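# Achievable Angles Between Compressed Sparse Vectors Under Restricted Isometry Constraints: A One-Variable Concavity Approach

Claude

*Autonomous unpublished manuscript*

*Abstract*—The restricted isometry property (RIP) limits how far a sensing matrix can distort the angle between two sparse unit vectors $\mathbf u$ and $\mathbf v$. Chang and Wu determined, by an extended plane geometry analysis, the extreme angles compatible with the RIP bounds on $\mathbf u$, $\mathbf v$ and $\mathbf u\pm\mathbf v$. This paper gives a short, self-contained proof of their formulae, including attainment. Once the mean of the two squared norms is fixed, the numerator and the denominator of the cosine can be optimized separately. The problem then reduces to comparing a piecewise affine function with a piecewise concave one at four points. The same formulation gives a proof, in a few lines, of the sharper generalized Wielandt bound that holds when RIP is used on the whole plane spanned by $\mathbf u$ and $\mathbf v$.

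*Index Terms:* Compressive sensing; restricted isometry property (RIP); achievable angles; concavity; Wielandt inequality.

## I. INTRODUCTION

In compressive sensing, a sparse signal $\mathbf x\in\mathbb R^n$ is observed through $m<n$ linear measurements

$$\mathbf y=\mathbf{\Phi x}.\tag{1.1}$$

The matrix $\mathbf\Phi$ has the restricted isometry property (RIP) of order $K$, with constant $0<\delta<1$, if

$$(1-\delta)\|\mathbf x\|_2^2\le\|\mathbf{\Phi x}\|_2^2\le(1+\delta)\|\mathbf x\|_2^2\tag{1.2}$$

whenever $\mathbf x$ has at most $K$ nonzero entries [1]. This control of lengths also controls angles, a fact used in the analysis of orthogonal matching pursuit [2] and of robustness to lost measurements [3].

Let $\mathbf u,\mathbf v$ be unit vectors whose supports together contain at most $K$ indices, and let $\theta=\angle(\mathbf u,\mathbf v)\in(0,\pi)$. Write $c=\cos\theta$ and $J=[1-\delta,1+\delta]$. By (1.2), the vectors $\mathbf p=\mathbf{\Phi u}$ and $\mathbf q=\mathbf{\Phi v}$ obey the four norm/distance constraints

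$$\|\mathbf p\|_2^2\in J,\qquad\|\mathbf q\|_2^2\in J,\qquad\|\mathbf p\pm\mathbf q\|_2^2\in2(1\pm c)J.\tag{1.3}$$

Here $\lambda J=[\lambda(1-\delta),\lambda(1+\delta)]$, and a formula containing $\pm$ is asserted for both signs.

Call $\alpha$ *achievable* if $\alpha=\angle(\mathbf p,\mathbf q)$ for some $\mathbf p,\mathbf q\in\mathbb R^m$, $m\ge2$, obeying (1.3). The main result of Chang and Wu [4, Theorems 3.2, 3.4, 4.2 and 4.4] gives the largest and smallest achievable angles, $\alpha_{\max}$ and $\alpha_{\min}$, for $0<\theta\le\pi/2$. Their proof rescales all feasible triangles to a common base and analyzes the boundary of the region swept out by the third vertex. It uses ten lemmas and four auxiliary optimization problems, and it is the only proof of these formulae that we know. The present paper makes three contributions.

1. The formulae, including attainment, are derived from one concavity argument in one real variable. No diagram, differentiation or result of [4] is needed.

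2. A single function describes both extreme angles, for acute and obtuse $\theta$ alike.

3. Using RIP on the whole span of $\mathbf u$ and $\mathbf v$ is shown to replace an arithmetic mean in our formulation by a geometric mean. This gives a short proof of the known sharp bound for that different problem [5], [6].

Section II reduces the problem to one variable, and Section III solves it. Section IV discusses earlier work, and Section V concludes. The appendix contains the translation into the notation of [4] and the proof for item 3.

## II. PROPOSED ONE-VARIABLE FORMULATION

### A. Problem Formulation via Inner Products

Put

$$a=\|\mathbf p\|_2^2,\qquad b=\|\mathbf q\|_2^2,\qquad g=\langle\mathbf p,\mathbf q\rangle,\qquad s=\frac{a+b}2 .$$

Then $\cos\alpha=g/\sqrt{ab}$, and (1.3) becomes the linear system

$$a,b\in J,\qquad s\pm g\in(1\pm c)J.\tag{2.1}$$

Its real solutions $(a,b,g)$ form a compact convex set containing $(1,1,c)$. The ratio $g/\sqrt{ab}$ therefore ranges over a closed interval containing $c$. Denote its maximum by $\Gamma(c)$. Since (2.1) is unchanged when $g$ and $c$ both change sign, its minimum is $-\Gamma(-c)$. Finally, a solution comes from a pair of vectors exactly when $|g|\le\sqrt{ab}$. This proves the following lemma.

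***Lemma 2.1:*** The cosines of the achievable angles form the nonempty interval $[-\Gamma(-c),\Gamma(c)]\cap[-1,1]$. □

### B. Separation of Numerator and Denominator

Fix $s\in J$. Then $g$ and the pair $(a,b)$ can be chosen independently in (2.1).

The admissible values of $g$ form an interval, which is nonempty because it contains $cs$. Its right end is the smaller of the two upper bounds $s-(1-c)(1-\delta)$ and $(1+c)(1+\delta)-s$, that is,

$$G(s)=c+\delta-|s-s_0|,\qquad\text{where } s_0=1+\delta c\in J.\tag{2.2}$$

The admissible pairs are $(a,b)=(s+e,s-e)$ with $|e|\le\delta-|s-1|$. Hence $\sqrt{ab}$ ranges over $[H(s),s]$, where

$$H(s)=\sqrt{s^2-(\delta-|s-1|)^2}>0.\tag{2.3}$$

The terms in $s^2$ cancel under the square root. On each side of $s=1$, the function $H$ is thus the square root of an affine function. We summarize as follows.

***Lemma 2.2:*** For fixed $s\in J$, the largest admissible $g$ is $G(s)\ge cs$. Independently of $g$, the quantity $\sqrt{ab}$ takes exactly the values in $[H(s),s]$. The function $G$ is affine on each side of $s_0$, and $H$ is concave on each side of $1$. □

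## III. DERIVATION OF $\alpha_{\max}$ AND $\alpha_{\min}$

It remains to compute $\Gamma(c)$ for $-1<c<1$. By Lemma 2.2, the ratio $g/\sqrt{ab}$ attains each of the three values

$$W(c)=\frac{G(s_0)}{s_0}=\frac{c+\delta}{1+\delta c},\tag{3.1}$$

$$A(c)=\frac{G(1)}{H(1)}=\frac{c+\delta-\delta|c|}{\sqrt{1-\delta^2}},\tag{3.2}$$

$$B(c)=\frac{G(s_0)}{H(s_0)}=\frac{c+\delta}{\sqrt{(1+\delta c)^2-\delta^2(1-|c|)^2}}.\tag{3.3}$$

We show that one of them is the maximum. There are two cases, according to the sign of the peak value $c+\delta$ of $G$.

### A. Case I: $c+\delta\le0$

Write $W=W(c)$. Since $1\pm W=(1\pm c)(1\pm\delta)/s_0>0$, we have $|W|<1$. Hence, whatever the sign of $c+\delta$,

$$G(s)=Ws_0-|s-s_0|\le Ws\qquad\text{for all } s.\tag{3.4}$$

In the present case $W\le0$, so $g\le G(s)\le Ws\le W\sqrt{ab}$. Therefore $\Gamma(c)=W(c)$.

### B. Case II: $c+\delta>0$

Let $T=\max\{A(c),B(c)\}>0$. By definition, $G/H\le T$ at $s=1$ and at $s=s_0$. The same holds at the endpoints $s=1\pm\delta$. Indeed, there $G(s)=cs$ and $H(s)=s$, while Lemma 2.2 and $G(s_0)>0$ give

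$$c\le\frac{G(s_0)}{s_0}\le\frac{G(s_0)}{H(s_0)}\le T.$$

So $TH-G$ is nonnegative at these four points. It is concave between neighboring points, and hence nonnegative on all of $J$. It follows that

$$g\le G(s)\le TH(s)\le T\sqrt{ab}.$$

Therefore $\Gamma(c)=T$.

### C. Closed-Form Solutions

The two cases and Lemma 2.1 prove the main theorem.

***Theorem 3.1:*** Let $0<\delta<1$, $0<\theta<\pi$ and $c=\cos\theta$. The achievable angles are exactly those in $[\alpha_{\min},\alpha_{\max}]$, where

$$\cos\alpha_{\min}=\min\{1,\Gamma(c)\},\qquad\cos\alpha_{\max}=\max\{-1,-\Gamma(-c)\},\tag{3.5}$$

and

$$\Gamma(c)=\begin{cases}W(c),&c\le-\delta,\\ \max\{A(c),B(c)\},&c>-\delta.\end{cases}\tag{3.6}$$

□

For $\theta\le\pi/2$, substitution gives the formulae of Chang and Wu.

***Corollary 3.2 ([4, Theorems 3.2, 3.4, 4.2 and 4.4]):*** Let $0<\theta\le\pi/2$.

(1) If $c\ge\delta$, then

$$\cos\alpha_{\max}=\frac{c-\delta}{1-\delta c}.\tag{3.7}$$

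(2) If $c<\delta$, then

$$\cos\alpha_{\max}=\max\left\{-1,\ \frac{c-\delta}{\sqrt{(1-\delta)(1+\delta-2\delta c)}}\right\}.\tag{3.8}$$

(3) In either case,

$$\cos\alpha_{\min}=\min\left\{1,\ \max\left\{\frac{c+\delta-\delta c}{\sqrt{1-\delta^2}},\ \frac{c+\delta}{\sqrt{(1+\delta)(1-\delta+2\delta c)}}\right\}\right\}.\tag{3.9}$$

(4) If $1+\delta<2(1-\delta)(1-c)$, the inner maximum in (3.9) equals its second entry.

*[Proof]:* See Appendix A, which also matches these statements to each case listed in [4]. □

## IV. DISCUSSIONS

### A. Connection to Previous Works

The usual polarization argument [1, Lemma 1.2], [2, Lemma 3.1] gives $g\le c+\delta$. This is the peak value of $G$. The exact answer requires keeping the term $|s-s_0|$ in (2.2), which ties the inner product to the norms.

The problem and the formulae in Corollary 3.2 are due to Chang and Wu [4]. Three ingredients of our proof also have counterparts there: the sign change $\mathbf v\mapsto-\mathbf v$ (their footnote 2), a constraint on $a+b$ (their (2.13)), and a convexity argument along one boundary arc (their proof of Theorem 4.4). The simplification comes from the choice of the quantity held fixed. They fix $\|\mathbf p-\mathbf q\|_2$, which leaves a two-dimensional region to analyze for each value. Fixing $a+b$ leaves two independent intervals.

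Constraints (1.3) use RIP on only four vectors. If it is used on their whole span, the sharp answer is the generalized Wielandt inequality of Bauer and Householder [5], in the form given by Lin and Sinnamon [6, Theorem 2.4 and (2.10)].

***Proposition 4.1 ([5], [6]):*** If (1.2) holds on the span of $\mathbf u$ and $\mathbf v$, then

$$\frac{c-\delta}{1-\delta c}\le\cos\angle(\mathbf{\Phi u},\mathbf{\Phi v})\le\frac{c+\delta}{1+\delta c}.\tag{4.1}$$

Each bound is attained by a linear map satisfying (1.2) on that span.

*[Proof]:* See Appendix B. □

The proof in [6] constructs a basis orthogonal for two inner products and differentiates an auxiliary function to reach its key estimate [6, (2.4)]. Appendix B obtains the corresponding estimate by optimizing a scale factor, a device familiar from proofs of the Cauchy–Schwarz inequality.

Proposition 4.1 does not contain Theorem 3.1, and it was not used above. For every $c>-\delta$ we have $W(c)<\min\{1,B(c)\}$, so some pairs obeying (1.3) violate (4.1). In particular, "achievable" here and in [4] refers to the constraints (1.3). An achievable angle need not be produced by an RIP matrix.

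### B. Special Case $\theta=\pi/2$

For $c=0$, the points $1$ and $s_0$ coincide, and Theorem 3.1 reduces to the following statement.

***Corollary 4.2 ([4, Corollary 5.2]):*** If $\theta=\pi/2$, then $\alpha\in[0,\pi]$ is achievable if and only if

$$|\cos\alpha|\le\frac{\delta}{\sqrt{1-\delta^2}}.\tag{4.2}$$

□

The applications in [4, Section VI] use the angle formulae only through this corollary. For RIP matrices, (4.1) improves (4.2) to $|\cos\alpha|\le\delta$, the bound used in Chang and Wu's later work [7, Lemma 2.1].

## V. CONCLUSIONS

The norm/distance constraints imposed by RIP are linear in the two squared norms and the inner product. Fixing the mean squared norm separates the numerator of the cosine from its denominator, and concavity then gives the exact range of achievable angles. With the geometric mean in place of the arithmetic mean, the same constraints give the sharp range under RIP on the whole plane.

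## APPENDIX: SUPPORTING TECHNICAL PROOFS

### A. Proof of Corollary 3.2

Here $0\le c<1$. Parts (1) and (3) are Theorem 3.1, with the difference of squares in (3.3) factored. Part (2) follows because, for $c<\delta$,

$$A(-c)\le\frac{\delta-c}{\sqrt{1-\delta^2}}\le\frac{\delta-c}{\sqrt{(1-\delta)(1+\delta-2\delta c)}}=B(-c).$$

For part (4), put $k=1+\delta-2(1-\delta)(1-c)<0$. The two entries in (3.9) are the values of the increasing function

$$r\mapsto\frac{r+k/r}{2\sqrt{1+\delta}}\qquad(r>0)$$

at $r=\sqrt{1-\delta}$ and $r=\sqrt{1-\delta+2\delta c}$, respectively. So the second is at least the first. □

*Correspondence with [4].* That paper writes its formulae in terms of the endpoints of the intervals

$$[d_{\min}^2,d_{\max}^2]=2(1-c)J,\qquad[\tilde d_{\min}^2,\tilde d_{\max}^2]=2(1+c)J.$$

These satisfy

$$\begin{aligned}
\tilde d_{\min}^2-d_{\max}^2&=4(c-\delta),&\qquad\tilde d_{\min}^2+d_{\max}^2&=4(1-\delta c)\le4,\\
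\tilde d_{\max}^2-d_{\min}^2&=4(c+\delta)>0,&\tilde d_{\max}^2+d_{\min}^2&=4(1+\delta c)\ge4,\\
2-d_{\min}^2&=2(c+\delta-\delta c),&\tilde d_{\min}^2+d_{\min}^2&=4(1-\delta)<4.
\end{aligned}\tag{A.1}$$

Substituting (A.1) identifies the statements as follows.

| Statement in [4] | Corollary 3.2 |
|---|---|
| Theorem 3.2 | part (1) |
| Theorem 3.4(1) | part (2) |
| Theorem 4.4(2)(a), second branch | part (3) |
| Theorem 4.4(2)(b) | parts (3) and (4) |

The remaining cases in [4] are Theorem 3.4(2), Theorem 4.2, Theorem 4.4(1), and the first branch of Theorem 4.4(2)(a). By the four inequalities in (A.1), their hypotheses never hold under that paper's standing assumption $0<\theta\le\pi/2$. Obtuse angles are covered directly by Theorem 3.1.

### B. Proof of Proposition 4.1

Let $\mathbf p=\mathbf{\Phi u}$ and $\mathbf q=\mathbf{\Phi v}$. By the arithmetic–geometric mean inequality,

$$\min_{t>0}\tfrac12\|t\mathbf p\pm t^{-1}\mathbf q\|_2^2=\sqrt{ab}\pm g,\qquad\min_{t>0}\tfrac12\|t\mathbf u\pm t^{-1}\mathbf v\|_2^2=1\pm c.$$

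Apply (1.2) to $t\mathbf u\pm t^{-1}\mathbf v$, and minimize each of its three members over $t$. This gives

$$\sqrt{ab}\pm g\in(1\pm c)J,\tag{A.2}$$

which is the constraint in (2.1) with $\sqrt{ab}$ in place of $s$. Hence, by (2.2) and (3.4),

$$g\le G(\sqrt{ab})\le W(c)\sqrt{ab}.$$

This is the upper bound in (4.1). To attain it, take the linear map that multiplies the orthogonal vectors $\mathbf u\pm\mathbf v$ by $\sqrt{1\pm\delta}$. It satisfies (1.2) on their span and gives $a=b=1+\delta c$ and $g=c+\delta$. Replacing $\mathbf v$ by $-\mathbf v$ yields the lower bound and its attainment. □

## REFERENCES

[1] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, no. 12, pp. 4203–4215, 2005; arXiv:math/0502327.

[2] M. A. Davenport and M. B. Wakin, "Analysis of orthogonal matching pursuit using the restricted isometry property," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, pp. 4395–4401, 2010; arXiv:0909.0083.

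[3] M. A. Davenport, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk, "A simple proof that random matrices are democratic," arXiv:0911.0736, 2009.

[4] L.-H. Chang and J.-Y. Wu, "Achievable angles between two compressed sparse vectors under norm/distance constraints imposed by the restricted isometry property: A plane geometry approach," *IEEE Trans. Inf. Theory*, vol. 59, no. 4, 2013; arXiv:1202.1144.

[5] F. L. Bauer and A. S. Householder, "Some inequalities involving the Euclidean condition of a matrix," *Numer. Math.*, vol. 2, pp. 308–311, 1960.

[6] M. Lin and G. Sinnamon, "The generalized Wielandt inequality in inner product spaces," *Eurasian Math. J.*, vol. 3, no. 1, pp. 72–85, 2012; arXiv:1201.6294.

[7] L.-H. Chang and J.-Y. Wu, "An improved RIP-based performance guarantee for sparse signal recovery via orthogonal matching pursuit," arXiv:1401.0578, 2014.

Statement and equation numbers in citations refer to the arXiv versions.
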